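# Generic Identification of Finite Mixed Logit Models from Arbitrary Assortments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer usually observes aggregate sales for a few assortments that were not chosen for estimation. We ask when such data determine a mixture of $K\ge2$ multinomial logit models over $n$ products and an observed no-purchase alternative. Suppose that every product appears in at least $K+1$ distinct assortments, and that either $n\ge 3K-3$ or some product appears in at least $2K$. We prove that the exact choice probabilities then identify a generic $K$-segment mixture among all mixtures with at most $K$ segments. Nothing is assumed about the sizes of the assortments or how they overlap. The number $K+1$ is best possible: if no product appears more than $K$ times, a generic mixture is never identified. When every product appears $K$ or $K+1$ times, a generic mixture is determined up to finitely many possibilities exactly when there are at least as many observed purchase probabilities as parameters. We also show that the $n+1$ assortments used by Blanchet, Gallego and Goyal to approximate a mixture by a Markov chain identify a generic mixture if and only if $K\le n-1$.

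*Key words:* choice modeling; mixed logit; identification; assortment optimization

## 1. Introduction

Assortment planning requires predictions for offer sets that have never been tried. Mixtures of multinomial logit (MNL) models are a natural tool, since they approximate every random utility model (McFadden and Train 2000). However, aggregate sales do not reveal which segment a customer belongs to. Two mixtures can agree on every observed assortment and disagree on the next one.

Blanchet et al. (2016) avoid this difficulty by fitting a Markov chain to the full assortment and the $n$ assortments that omit one product. They bound the error of the chain when the truth is a mixture of MNL models. They also point out two obstacles: the number of segments is unknown, and practical data come from an arbitrary collection of assortments. This leaves a basic question. For which collections do the data determine the underlying mixture?

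### 1.1. Our Contributions

We call a collection of distinct nonempty assortments a *design*. Our results concern generic mixtures with $K\ge2$ segments, and competing models with at most $K$ segments. We use no covariates and no repeated observations of a customer.

**A sharp threshold for arbitrary designs.** Suppose $n\ge3K-3$. Then every design that offers each product at least $K+1$ times identifies the mixture, and no design that offers each product at most $K$ times does (Theorem 2.1). The condition on $n$ can be dropped if some product is offered at least $2K$ times. The assortments may be small or large, and they may split into groups with no product in common.

**Counting parameters.** If each product is offered $K$ or $K+1$ times, the mixture is determined up to finitely many possibilities exactly when the number of observed purchase probabilities is at least the number of parameters. This holds for every $n$, with no exceptional designs.

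**Leave-one-out data.** The design of Blanchet et al. identifies the mixture if and only if $K\le n-1$ (Theorem 5.1). If $K$ is given and $n\ge K^2-1$, the mixture can be computed from exact probabilities by solving linear systems and one eigenvalue problem (Theorem 5.2).

**Assortment optimization.** Under our identification conditions, least squares over a compact parameter set containing the truth estimates all choice probabilities at the parametric rate. The probability that it selects a suboptimal assortment decays exponentially (Corollary 6.1). The constants depend on the instance.

### 1.2. Related Work

The closest results concern two segments and prescribed designs. Chierichetti et al. (2018) learn a uniform mixture of two MNL models from choice sets of sizes two and three. Tang (2020) treats unequal mixing weights. Zhao and Xia (2019) and Zhang et al. (2022) prove further identification results for two segments, the latter by algebraic geometry. We are not aware of an earlier theorem that covers arbitrary $K$ and arbitrary designs.

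Results for more segments use richer information, such as complete rankings (Zhao et al. 2016), several comparisons by one customer (Oh and Shah 2014), covariates (Grün and Leisch 2008, Fox et al. 2012), or known zeros in the segments' choice probabilities (Kops et al. 2026). Conlon et al. (2023) fit finite logit mixtures to first and second choices, which closely resemble leave-one-out data. Gupta and Hsu (2020) study identification of the Markov chain model. Yu et al. (2026) give a design with $O(\log n)$ assortments that identifies the nests of a nested logit model.

Our criterion in Section 3 adapts Terracini's lemma and the contact locus argument of Chiantini and Ciliberto (2002) and Chiantini and Ottaviani (2012). Restricting an interpolation problem to a hypersurface is the idea behind the Horace method (Alexander and Hirschowitz 1995). Our main task is to verify the criterion for all designs at once. The count $K+1$ also arises in rank-$K$ matrix completion, where further conditions on the pattern of observations are needed (Pimentel-Alarcón et al. 2016).

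**Outline.** Section 2 states the main theorem. Section 3 reduces identification to two rank conditions, and Section 4 verifies them. Section 5 treats leave-one-out data, and Section 6 treats sampling noise.

## 2. Mixture of MNL Model

Let $\mathcal N=\{1,\dots,n\}$ be the set of products, and let $0$ denote the no-purchase alternative. Segment $k$ has probability $\theta_k>0$ and weights $w_k=(w_{1k},\dots,w_{nk})\in\mathbb R^n_{>0}$, with $w_{0k}=1$. Write $w(S)=\sum_{j\in S}w_j$ and $y_S(w)=1+w(S)$. The choice probabilities are
$$\pi(j,S)=\sum_{k=1}^K\theta_k\frac{w_{jk}}{y_S(w_k)},\qquad j\in S\cup\{0\}.$$
The set $\Theta_K$ of parameters $x=(\theta,w_1,\dots,w_K)$ has dimension $Kn+K-1$. Throughout, $K\ge2$.

### 2.1. Identification from a Design

For a design $\mathcal S$, let
$$\mathcal S_j=\{S\in\mathcal S: j\in S\},\qquad d_j=|\mathcal S_j|,\qquad \Phi(x)=(\pi(j,S))_{S\in\mathcal S,\,j\in S}.$$
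Thus $\Phi(x)$ has $\sum_jd_j$ coordinates. A property holds for *generic* $x$ if it holds outside a proper algebraic subset of $\Theta_K$, and hence almost everywhere.

The design *finitely identifies* the model if, for generic $x$, only finitely many $x'\in\Theta_K$ satisfy $\Phi(x')=\Phi(x)$. It *identifies* the model if, for generic $x$, the only mixtures with at most $K$ segments that produce $\Phi(x)$ are the relabelings of $x$. In that case, the smallest mixture consistent with the data is the true one. Some exceptional set is unavoidable, since two segments may coincide.

**Theorem 2.1.** *Let $\mathcal S$ be any design.*

*(a) If $\sum_jd_j<Kn+K-1$, then a generic $x$ shares its data with a continuum of other mixtures in $\Theta_K$. In particular, this happens if $d_j\le K$ for all $j$.*

*(b) If $d_j\ge K$ for all $j$, and $d_j\ge K+1$ for at least $K-1$ products, then $\mathcal S$ finitely identifies the model.*

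*(c) If $d_j\ge K+1$ for all $j$, and either $n\ge3K-3$ or $\max_jd_j\ge2K$, then $\mathcal S$ identifies the model.*

When every $d_j$ is $K$ or $K+1$, the hypotheses of (a) and (b) are complementary.

The failure in (a) affects predictions. If $K\le2^{n-2}$, part (c) applies to the design of all nonempty assortments. Every competing mixture in (a), apart from the relabelings of $x$, then disagrees with $x$ on some unobserved assortment.

### 2.2. Examples

**Pairs.** Let the assortments be the edges of a graph on $n\ge3K-3$ products. Minimum degree $K+1$ suffices for identification, even if the graph is disconnected.

**Random availability.** Suppose each product is available independently with probability $1/2$ in each period, and $n\ge3K-3$. By a Chernoff bound, $O(K+\log n)$ periods give an identifying design with probability tending to one as $n$ grows.

**Binary designs.** Yu et al. (2026) give the products distinct binary codes of length $L=\lceil\log_2n\rceil$. They offer $\mathcal N$ and, for each digit, the two sets on which that digit is constant. These $2L+1$ assortments are distinct, and $d_j=L+1$ for all $j$. For $n\ge6$ we have $n\ge3L-3$, so this design identifies the model if and only if $K\le L$. Their field design, with 72 products and 15 assortments, therefore identifies generic mixtures with up to seven segments and no more.

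## 3. A Rank Criterion for Identification

By a *space* we mean a finite-dimensional complex vector space of holomorphic functions on a connected open subset of $\mathbb C^r$. Let $F$ be a space containing the constants, and let $p=(p_1,\dots,p_K)$ be a configuration of points. A *relation* at $p$ is a tuple $(\eta_k,\xi_k)_{k\le K}$, with $\eta_k\in\mathbb C$ and $\xi_k\in\mathbb C^r$, such that
$$\sum_{k=1}^K\big(\eta_kf(p_k)+\xi_k\cdot\nabla f(p_k)\big)=0\qquad\text{for all }f\in F.\tag{3.1}$$
In our application, a relation is a first-order change of the mixture that leaves the data unchanged. Let $R_p(F)$ be the vector space of relations, and define
$$Z_p(F)=\{f\in F: f(p_k)=0,\ \nabla f(p_k)=0\text{ for all }k\},$$
$$N_p(F)=\{v\in\mathbb C^r:\nabla^2f(p_1)v=0\text{ for all }f\in Z_p(F)\}.$$
Note that $R_p(F)=0$ exactly when values and gradients at the $K$ points can be prescribed arbitrarily.

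Let $\delta(F)=\min_p\dim R_p(F)$. When $\delta(F)=0$, let $\kappa(F)$ be the minimum of $\dim N_p(F)$ over configurations with $R_p(F)=0$. Clearly $\kappa(F)\le r$. We define $\delta^\circ$ and $\kappa^\circ$ in the same way using gradients only. That is, we set $\eta=0$ in (3.1) and drop the conditions $f(p_k)=0$.

These quantities are determined by matrix ranks. They are attained outside a proper analytic set of configurations, which is algebraic if $F$ consists of rational functions. They are unchanged by shrinking the domain or changing coordinates. They cannot increase when $F$ is enlarged or when its spanning functions are slightly perturbed.

The space of the design is
$$\mathcal F=\operatorname{span}\{1,\ w_j/y_S: S\in\mathcal S,\ j\in S\}.$$
It contains every $1/y_S$. We repeatedly use the fact that reciprocals of pairwise nonproportional affine functions are linearly independent, as their poles show.

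Call products $i$ and $j$ *twins* if $\mathcal S_i=\mathcal S_j$. For $v\in\mathbb C^n$, let $\bar v$ list the totals $v(A)$ over the twin classes $A$.

**Theorem 3.1.** *If $\delta(\mathcal F)=0$, then $\Phi$ is an immersion at generic $x$, and $\mathcal S$ finitely identifies the model. Suppose also that $d_j\ge K$ for all $j$ and that, for generic $p$, every $v\in N_p(\mathcal F)$ has $\bar v=0$. Then $\mathcal S$ identifies the model.*

*Proof.* A vector $(\dot\theta,\dot w)$ in the kernel of $d\Phi$ gives the relation $(\dot\theta_k,\theta_k\dot w_k)_k$. Hence $\Phi$ is an immersion outside a proper algebraic set $B$.

The images of $B$ and of $\Theta_1,\dots,\Theta_{K-1}$ are semialgebraic sets of dimension less than $\dim\Theta_K$. For generic $x$, the point $\Phi(x)$ avoids them. Its preimage is then discrete and semialgebraic, and hence finite.

For the second statement, enlarge $B$ so that the following hold outside it:

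- There are no nonzero relations, and the hypothesis on $N_p$ holds with any of the $K$ points in the role of $p_1$.
- The vectors $\bar w_1,\dots,\bar w_K$ are distinct.
- For each $j$, the matrix $X_j=(1/y_S(w_k))_{S\in\mathcal S_j,\,k\le K}$ has rank $K$.

Suppose identification fails. By semialgebraic selection and generic smoothness (Bochnak et al. 1998), there is a smooth map $x\mapsto x'$ on an open set such that $x,x'\in\Theta_K\setminus B$, $\Phi(x')=\Phi(x)$, and $x'$ is not a relabeling of $x$. This map is a local diffeomorphism because $\Phi$ is an immersion.

For $f\in\mathcal F$ we have $\sum_k\theta_kf(w_k)=\sum_k\theta_k'f(w_k')$. The left side and its differential vanish at $x$ exactly when $f\in Z_w(\mathcal F)$. Therefore $Z_w(\mathcal F)=Z_{w'}(\mathcal F)$.

Now fix $w$ and vary $\theta$. Every $f\in Z_w(\mathcal F)$ satisfies $\nabla f(w'_k)=0$ throughout. Differentiating shows that each $\theta$-derivative of $w_k'$ lies in the kernel of all the Hessians $\nabla^2f(w_k')$. By hypothesis, $\bar w_k'$ is locally constant in $\theta$.

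Let $\psi(\bar w)$ list the functions $1/y_S$ and $w(A)/y_S$, for $S\in\mathcal S$ and twin classes $A\subseteq S$. The identity $\sum_k\theta_k\psi(\bar w_k)=\sum_l\theta'_l\psi(\bar w'_l)$ holds on an open set of $\theta$. So, for each $k$, we can write $\psi(\bar w_k)=\sum_la_l\psi(\bar w'_l)$. Comparing coordinates gives
$$\sum_la_l\,\frac{w'_l(A)-w_k(A)}{y_S(w_l')}=0\qquad\text{for all }S\in\mathcal S\text{ with }S\supseteq A.$$
The rank condition implies that $\bar w'_l=\bar w_k$ whenever $a_l\ne0$. After relabeling, $\bar w'_k=\bar w_k$ for all $k$, so the two mixtures have the same matrices $X_j$. The no-purchase probabilities now give $\theta'=\theta$, and the purchase probabilities give $w'=w$. This is a contradiction. $\square$

## 4. General Designs

We introduce the products one at a time. The first $K$ appearances of a product account for its $K$ unknown weights. We show that one more appearance always lowers $\delta$ until it reaches zero. After that, it lowers $\kappa$ often enough to apply Theorem 3.1.

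### 4.1. Adding One Product

Let $V$ be a space of functions of $(z,\omega)$ that vanish on $\omega=0$. Its *leading space* $G$ is spanned by the lowest-order terms $\omega^ea(z)$ of its elements. A basis adapted to the order of vanishing shows that $\dim G=\dim V$.

**Lemma 4.1.** *Let $F$ be a space containing the constants and $V$, and let $F'$ be its restriction to $\omega=0$.*

*(a) $\delta(F)\le\delta(F'+G)$. If the right side is zero, then $\kappa(F)\le\kappa(F'+G)$.*

*(b) If $\dim V\ge K$, then $\delta(F'+G)\le\delta(F')$. If $\dim V\ge K+1$ and $\delta(F')=0$, then $\kappa(F'+G)\le\kappa(F')$.*

*(c) Parts (a) and (b) also hold for $\delta^\circ$ and $\kappa^\circ$.*

*(d) A space in one variable has $\delta=0$ if its dimension is at least $2K$, and also $\kappa=0$ if its dimension is at least $2K+1$.*

Fix a positive vector $w^0$ with distinct subset sums and $w^0(\mathcal N)<1$, and put $z=w-w^0$. Then
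$$y_S=c_S+z(S),\qquad\text{where the numbers }c_S\text{ are distinct and lie in }(1,2).\tag{4.1}$$
Given an ordering of the products, let $L_r=\{z:z_{r+1}=\dots=z_n=0\}$, and let $F_r$ be the restriction of $\mathcal F$ to $L_r$. The space $F_0$ consists of the constants, so $\delta(F_0)=K-1$ and $\delta^\circ(F_0)=\kappa^\circ(F_0)=0$.

The $d_r$ functions $z_r/y_S$, $S\in\mathcal S_r$, are independent on $L_r$ and vanish on $L_{r-1}$. Lemma 4.1 therefore gives
$$\delta^\circ(F_r)=\kappa^\circ(F_r)=0\qquad\text{if }d_1,\dots,d_r\ge K+1.\tag{4.2}$$

At stage $r$, the *trace* of $S$ is $S\cap\{1,\dots,r\}$. The next lemma is the main step. It says that all relations disappear when the points are confined to a suitable hypersurface, however small $r$ is.

**Lemma 4.2.** *Suppose $d_1,\dots,d_r\ge K+1$. Let $\mathcal T\subseteq\mathcal S$ have at most one member with empty trace, and two members with different nonempty traces. Assume either that $|\mathcal T|=K+1$, or that $|\mathcal T|\ge3$ and no product lies in all the nonempty traces of $\mathcal T$.*

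*Let $H=\operatorname{span}\{1/y_S:S\in\mathcal T\}$ on $L_r$, and let $h\in H$ be generic. Then $\{h=0\}$ has a connected open piece $\Gamma$ on which $\nabla h\neq0$ such that:*

*(a) the only elements of $H$ that vanish on $\Gamma$ are the multiples of $h$;*

*(b) $\delta(F_r|_\Gamma)=0$;*

*(c) $\kappa(F_r|_\Gamma)=0$, provided no two of the products $1,\dots,r$ are twins.*

We use it to analyze a new variable that enters linearly.

**Lemma 4.3.** *Under the hypotheses of Lemma 4.2, let $|\mathcal T|=K+1$. Let $E=F_r+\zeta_1H_1+\dots+\zeta_sH_s$, where $s\ge0$, the $\zeta_i$ are new variables, and each $H_i$ is a space of functions of $z$ of dimension at least $K$. Let $E^+=E+\omega H$ for one more variable $\omega$. Then*
$$\delta(E^+)\le\max\{\delta(E)-1,0\}.$$
*If $\delta(E)=0$ and no two of the products $1,\dots,r$ are twins, then either $\kappa(E^+)\le\kappa(E)-1$, or for generic $p$ every vector of $N_p(E)$ has zero $z$-component.*

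Call a product $j>r$ *regular* after $\{1,\dots,r\}$ if one of the following holds:

- At least three members of $\mathcal S_j$ have empty trace.
- At most one member of $\mathcal S_j$ has empty trace, and two members have different nonempty traces.

**Lemma 4.4.** *Suppose $d_1,\dots,d_{r+1}\ge K+1$. Then*
$$\delta(F_{r+1})\le\max\{\delta(F_r)-1,0\}.$$
*If $\delta(F_r)=0$, no two of the products $1,\dots,r$ are twins, and product $r+1$ is regular after them, then*
$$\kappa(F_{r+1})\le\max\{\kappa(F_r)-1,0\}.$$

The four lemmas are proved in Appendix A.

### 4.2. Proof of Theorem 2.1

**Part (a).** The rank of $d\Phi$ is less than $\dim\Theta_K$ and is constant near a generic $x$. By the constant rank theorem, the fiber through $x$ has positive dimension.

**Part (b).** Put $K-1$ products with $d_j\ge K+1$ first. Lemma 4.4 gives $\delta(F_{K-1})=0$, and Lemma 4.1 then gives $\delta(F_n)=0$. Apply Theorem 3.1.

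**Part (c).** If some product has $d_j\ge2K$, put it first. Then $\dim F_1\ge2K+1$, and Lemma 4.1 gives $\delta(\mathcal F)=\kappa(\mathcal F)=0$, so Theorem 3.1 applies.

Now suppose $n\ge3K-3$. Merge each twin class into one product whose weight is the class total. The merged design has $n_0\le n$ products, no twins, and the same appearance counts.

We order the merged products so that, of any two consecutive products, at least one is regular after its predecessors. Suppose a set $P$ has been placed, and take $j\notin P$. If $j$ is regular after $P$, place it next. Otherwise there are two cases.

- Exactly two members of $\mathcal S_j$ miss $P$. One of them contains a product $i\ne j$. A third member meets $P$, since $d_j\ge3$.
- At most one member misses $P$, and two members have the same nonempty trace. These two differ in some product $i\notin P\cup\{j\}$.

In both cases $j$ is regular after $P\cup\{i\}$. Place $i$ and then $j$.

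For $r\le n_0$, let $E_r$ be the space $F_r$ of the merged design. Next, choose a representative of each twin class and restore the other $n-n_0$ products one at a time. To restore product $j$, add $w_jH$, where $H$ is spanned by $1/y_S$ for $K+1$ members of $\mathcal S_j$. These members have distinct nonempty traces on the $n_0$ merged products, so Lemma 4.3 applies. This defines $E_{n_0+1},\dots,E_n$. The class totals and the restored weights are coordinates on $\mathbb C^n$, and $E_n\subseteq\mathcal F$.

Lemmas 4.3 and 4.4 give $\delta(E_{K-1})=0$. This space has $K-1$ variables, so $\kappa(E_{K-1})\le K-1$. By Lemma 4.1, $\delta$ stays zero afterwards and $\kappa$ never increases.

At least $2K-2$ steps remain. At least $K-1$ of them add a regular product or restore a twin. Hence either $\kappa$ reaches zero, or the second alternative of Lemma 4.3 occurs while a twin is being restored.

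In the first case $\kappa(\mathcal F)=0$. In the second case there is an $r\ge n_0$ such that, generically, every vector of $N_p(E_r)$ has zero class totals. The functions in $Z_p(E_r)$ remain in $Z_p(\mathcal F)$ when the other coordinates are added, so the same is true of $N_p(\mathcal F)$. Theorem 3.1 completes the proof. $\square$

## 5. Leave-One-Out Assortments

Blanchet et al. (2016) use the design consisting of $\mathcal N$ and the sets $\mathcal N\setminus\{i\}$. Let $n\ge2$. Here $d_j=n$, so Theorem 2.1 gives identification for $K\le n/2$. A direct calculation gives the full range.

**Theorem 5.1.** *The leave-one-out design identifies the model if and only if $K\le n-1$.*

The proof is in Appendix B. For smaller $K$, the mixture can be computed explicitly. The method below linearizes a bilinear system and then diagonalizes a solution, as in the constant modulus algorithm of van der Veen and Paulraj (1996).

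Let $m=K(K-1)$, $S_0=\mathcal N$, and $S_i=\mathcal N\setminus\{i\}$ for $1\le i\le m$. If $n\ge K^2-1$, the $K$ alternatives in $J=\{0,m+1,\dots,m+K-1\}$ are available under every $S_i$.

**Algorithm 1.**

1. For $i=0,\dots,m$, set $a_i=(\pi(l,S_i))_{l\in J}$.
2. For each $j\in\mathcal N\cup\{0\}$, find $b_j\in\mathbb R^K$ with $a_i^\top b_j=\pi(j,S_i)$ whenever $j\in S_i\cup\{0\}$. Set $\beta_i=\sum_{j\in S_i\cup\{0\}}b_j$.
3. Solve the linear equations $a_i^\top Y\beta_i=a_0^\top Y\beta_0$, $i=1,\dots,m$, in the $K\times K$ matrix $Y$. Draw a solution from a continuous distribution with a density on the solution space, and let $U$ be its matrix of eigenvectors.
4. Return $w_{jk}=(U^{-1}b_j)_k/(U^{-1}b_0)_k$ and $\theta_k=(U^\top a_0)_k(U^{-1}\beta_0)_k$.

**Theorem 5.2.** *Let $n\ge K^2-1$ and let $x$ be generic. Given $K$ and the exact choice probabilities, Algorithm 1 returns a relabeling of $x$ with probability one.*

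*Proof.* Write $y_{ik}=y_{S_i}(w_k)$. The matrix $M=(\theta_kw_{lk})_{k\le K,\,l\in J}$ is generically invertible, and $a_i=M^\top(1/y_{ik})_k$. Any $K$ of the $a_i$ are generically independent. Step 2 has at least $m\ge K$ equations for each $j$, so
$$b_j=M^{-1}(\theta_kw_{jk})_k,\qquad \beta_i=M^{-1}(\theta_ky_{ik})_k.$$
Put $\tilde Y=MYM^{-1}$ and $u_{ik}=w_{ik}/y_{0k}$. The equations in Step 3 become
$$\sum_{k\ne l}\tilde Y_{kl}\,\theta_l\,\frac{y_{0l}}{y_{0k}}\cdot\frac{u_{ik}-u_{il}}{1-u_{ik}}=0,\qquad i=1,\dots,m.$$
The $m$ functions $(u_k-u_l)/(1-u_k)$ are linearly independent, as their residues show. They are evaluated at $m$ points that vary independently over an open set. Generically, therefore, the equations say exactly that $\tilde Y$ is diagonal.

A random solution has distinct eigenvalues, so $U$ equals $M^{-1}$ up to the order and scale of its columns. The scales cancel in Step 4. $\square$

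## 6. Estimation and Assortment Optimization

Suppose each assortment in the design is offered to $T$ independent customers. Let $\hat\Phi$ be the vector of empirical purchase frequencies. Fix the product revenues and any family of feasible assortments.

**Corollary 6.1.** *Suppose the design satisfies Theorem 2.1(c), or is the leave-one-out design with $K\le n-1$. Let the true parameter $x^*$ be generic, and let $\hat x$ minimize $\|\Phi(x)-\hat\Phi\|$ over a compact subset of $\Theta_K$ containing $x^*$.*

*Then the expected maximum error of the fitted choice probabilities, over all products and assortments, is $O(T^{-1/2})$. With probability at least $1-Ce^{-cT}$, every feasible assortment that is optimal for $\hat x$ is optimal for $x^*$. The constants depend on the instance.*

*Proof.* On the compact set, the distance from $x$ to the nearest relabeling of $x^*$ is at most a constant times $\|\Phi(x)-\Phi(x^*)\|$. This follows from the immersion property near those relabelings, and from identification and compactness elsewhere. Also,
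$$\|\Phi(\hat x)-\Phi(x^*)\|\le2\|\hat\Phi-\Phi(x^*)\|.$$
Choice probabilities are Lipschitz on compact sets, which gives the first claim. There are finitely many assortments, so the suboptimal ones fall short by a positive margin. Hoeffding's inequality gives the second claim. $\square$

## 7. Concluding Remarks

When $n\ge3K-3$, identification of a generic mixture can be guaranteed by counting how often each product was offered. No control over the assortments is needed, and $K+1$ is the smallest count that suffices.

Three questions remain. Theorem 2.1(c) does not cover designs with $n<3K-3$ in which every product appears fewer than $2K$ times. We have an efficient recovery algorithm only in the setting of Theorem 5.2. Finally, we do not bound the constants in Corollary 6.1, and designs that all identify the model may differ greatly in statistical efficiency.

## Appendix A: Proofs of Lemmas 4.1–4.4

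We say that a space *interpolates* at a configuration if it takes arbitrary values there. A space of dimension at least $K$ interpolates at $K$ generic points. Applying (3.1) to $F'$ and to $G$ gives the following observation.

**(A)** If $\partial_\omega G$ interpolates at a configuration, then deleting the $\omega$-components maps the relations of $F'+G$ injectively into those of $F'$.

### Proof of Lemma 4.1

(a) Substitute $\varepsilon\omega$ for $\omega$, and divide each element of an adapted basis of $V$ by its leading power of $\varepsilon$. As $\varepsilon\to0$, these functions converge to a basis of $G$, and lifts of a basis of $F'$ converge to that basis. Thus, after a change of coordinates, $F$ contains an arbitrarily small perturbation of $F'+G$.

(b) The map $\partial_\omega$ is injective on $G$, so the first claim follows from (A).

For the second claim, take a generic configuration. There are independent $b_1,b_2\in\partial_\omega G$ that vanish at $p_2,\dots,p_K$. Their ratio is nonconstant. Since $p_1$ is generic, some combination $\partial_\omega g$ of them also vanishes at $p_1$ and has nonzero gradient there. As $\delta(F')=0$, there is $f\in F'$ with $g-f\in Z_p(F'+G)$.

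If $(v,a)\in N_p(F'+G)$, then $v\in N_p(F')$. If also $v=0$, the Hessian of $g-f$ gives $a\nabla(\partial_\omega g)(p_1)=0$, so $a=0$. Hence $N_p(F'+G)$ embeds in $N_p(F')$.

(c) The same proofs apply with the conditions on values omitted.

(d) Independent holomorphic functions of one variable have a nonzero Wronskian. We can therefore choose $p_K,\dots,p_2$ in turn so that each imposes two further independent conditions. We then choose $p_1$ to impose two more, or three if the dimension is at least $2K+1$. $\square$

### Proof of Lemma 4.2

*Step 1: choosing two products.* We relabel the first $r$ products as follows.

- If some product lies in all the nonempty traces of $\mathcal T$, call it $1$, choosing one with $\mathcal S_1=\mathcal T$ if possible. Let $2$ be a product that lies in some but not all of these traces.
- Otherwise the traces do not form a chain. Choose products $1$ and $2$ so that one trace contains $1$ but not $2$, and another contains $2$ but not $1$.

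If there are no twins among the first $r$ products, then $\mathcal S_j\ne\mathcal T$ for $3\le j\le r$.

Let $a$, $b$ and $c$ count the members of $\mathcal T$ that meet $\{1,2\}$ in $\{1\}$, $\{2\}$ and $\{1,2\}$, respectively. Then $a\ge1$ and $b+c\ge1$. Let $e\in\{0,1\}$ be the number of empty traces. If $a+b=1$, we are in the first case above, so $|\mathcal T|=K+1$ and $c=K-e$.

*Step 2: irreducibility.* On $L_2$, take two members of $\mathcal T$ whose functions $y_S$ have independent linear parts, and take any third member. A dependence among the three functions would force one constant $c_S$ to be zero, to equal another, or to be the sum of the other two. By (4.1), none of these is possible. So the $y_S$, $S\in\mathcal T$, span at least three dimensions on every $L_j$ with $2\le j\le r$.

Write $h|_{L_j}=Q_j/\Pi_j$, where $\Pi_j$ is the product of the nonconstant $y_S$, $S\in\mathcal T$. The homogenized numerators of $H|_{L_j}$ form a linear system without a fixed component. The associated map is a linear map of rank at least three followed by coordinatewise inversion, so its projective image has dimension at least two.

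Bertini's theorem (Jouanolou 1983, Theorem 6.3) states that the general member of such a system is reduced and irreducible. Thus $Q_j$ is irreducible, has degree at least two, and has the largest degree among the numerators of $H|_{L_j}$.

Let $\Gamma_j=\{Q_j=0\}\subset L_j$. An element of $H|_{L_j}$ that vanishes on $\Gamma_j$ has numerator divisible by $Q_j$, and is therefore a multiple of $h|_{L_j}$.

*Step 3: assortments outside $\mathcal T$.* Let $S\notin\mathcal T$, with $y_S$ nonconstant on $L_j$. Let $\lambda$ be a general line in $L_j\cap\{y_S=0\}$. Suppose the functions $y_{S'}$, $S'\in\mathcal T$, fall into $\mu$ proportionality classes on $\lambda$. Step 2 gives $\mu\ge2$.

By partial fractions, $H|_\lambda$ consists of all polynomials of degree less than $\mu$ over a fixed denominator. A generic $h$ therefore has $\mu-1$ distinct zeros on $\lambda$ at which no $y_{S'}$ with $S'\ne S$ vanishes. If a function $\sum_{S'}\ell_{S'}/y_{S'}$ with affine numerators vanishes on $\Gamma_j$, then multiplying by $y_S$ shows that $\ell_S$ vanishes at these points.

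We claim that $\mu\ge3$ when $j=2$, $\{1,2\}\subseteq S$ and $a+b\ge2$. The $a+b$ lines of $\mathcal T$ parallel to the axes meet $\lambda$ at distinct points, by (4.1). If $a+b=2$, a third member of $\mathcal T$ restricts to a nonzero constant on $\lambda$, which gives a third class.

*Step 4: the curve $\Gamma_2$.* We show that
$$\dim F_2|_{\Gamma_2}\ge2K+1.\tag{A.1}$$
Let $W$ be spanned by $1$, by $1/y_S$ for $S\in\mathcal T$ meeting $\{1,2\}$, and by $z_1/y_S$ for $S\in\mathcal T$ containing $\{1,2\}$. Then $\dim W=1+a+b+2c$.

Suppose $f\in W$ vanishes on $\Gamma_2$. Its numerator has degree at most $a+b+c$ and is divisible by $Q_2$. Hence $f=\ell h$ with $\ell$ affine. If some member of $\mathcal T$ misses $\{1,2\}$, then $\deg Q_2=a+b+c$, so $\ell$ is constant.

Take $S\in\mathcal T$ that meets $\{1,2\}$ in $\{1\}$. On the line $y_S=0$, the function $y_Sf$ is constant and $y_Sh$ is a nonzero constant. So $\ell$ does not depend on $z_2$. Restriction to $\Gamma_2$ therefore lowers $\dim W$ by at most $2-e$.

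Suppose $a+b\ge2$. By Step 3, each $S\notin\mathcal T$ that meets $\{1,2\}$ adds the independent function $1/y_S$. If $S$ contains both products, it also adds $z_1/y_S$. The total dimension is at least $1+d_1+d_2-2\ge2K+1$.

Suppose $a+b=1$. Then $W$ contributes at least $2c+e=2K-e$ dimensions. The members of $\mathcal S_2\setminus\mathcal T$ add at least $K+1-c=1+e$ more. This proves (A.1).

*Step 5: the remaining variables.* Let $3\le j\le r$. By Steps 2 and 3, a combination of the functions $1/y_S$, $S\in\mathcal S_j$, that vanishes on $\Gamma_j$ is a multiple of $h|_{L_j}$. Since $h$ is generic, a nonzero multiple can occur only if $\mathcal T\subseteq\mathcal S_j$.

These functions therefore span at least $d_j-1\ge K$ dimensions on $\Gamma_j$. If $\mathcal T\not\subseteq\mathcal S_j$, they span $d_j\ge K+1$ dimensions. If $\mathcal T\subsetneq\mathcal S_j$, then $j$ lies in every trace, so $|\mathcal T|=K+1$ and $d_j-1\ge K+1$. Thus they span at least $K+1$ dimensions unless $\mathcal S_j=\mathcal T$.

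Choose a point of $\Gamma_2$ at which every $y_S$ is nonzero and $\partial_1h\ne0$. Such a point exists because $Q_2$ is irreducible of degree at least two. Let $\Gamma$ be a small neighborhood of this point in $\Gamma_r$. It has coordinates $z_2,\dots,z_r$.

By irreducibility, a rational function that vanishes on $\Gamma\cap L_j$ vanishes on $\Gamma_j$. Part (a) now follows from Step 2. For (b) and (c), start from (A.1) and Lemma 4.1(d). Then apply Lemma 4.1(a,b) for $j=3,\dots,r$, using the functions $z_j/y_S$, $S\in\mathcal S_j$. $\square$

### Proof of Lemma 4.3

Suppose $H$ interpolates at $K$ points of $L_r$. Then the element $h\in H$ that vanishes at them is unique up to scale, and it varies holomorphically with the points.

By Lemma 4.2, the following conditions hold at some configuration: $H$ interpolates, $\nabla h\ne0$ at every point, and the restriction of $F_r$ to $\{h=0\}$ has no nonzero relations. Without twins, this restriction also has $N_p=0$. These conditions are open, so we can take $p$ to satisfy them and to be generic for $E$. Observation (A) applies for every choice of the new coordinates $\omega_1,\dots,\omega_K$.

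Take a nonzero relation of $E$, if there is one, and let $\xi_k$ denote its $z$-components. Suppose $\xi_k\cdot\nabla h(p_k)=0$ for all $k$. Then $(\eta,\xi)$ is a relation of $F_r$ on $\{h=0\}$, so it is zero. The $\zeta_i$-components then vanish too, because each $H_i$ interpolates. This is a contradiction.

We can therefore choose the $\omega_k$ so that $\sum_k\omega_k\,\xi_k\cdot\nabla h(p_k)\ne0$. This sum is the left side of (3.1) for the function $\omega h$, whatever the $\omega$-components are. So the relation does not extend to $E^+$, and (A) gives the bound on $\delta$.

Now suppose $\delta(E)=0$, there are no twins, and some $v\in N_p(E)$ has $z$-component $v_z\ne0$. We choose $f\in F_r$ as follows.

- If $v_z\cdot\nabla h(p_1)\ne0$, let $f=0$.
- Otherwise $v_z$ is tangent to $\{h=0\}$. Choose $f$ whose restriction to $\{h=0\}$ lies in $Z_p$ and has a Hessian at $p_1$ that does not annihilate $v_z$. Subtracting a multiple of $h$, we may assume $\nabla f(p_1)=0$. Then $\nabla^2f(p_1)v_z$ is not a multiple of $\nabla h(p_1)$.

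In both cases define $\omega_k$ by $\nabla f(p_k)=-\omega_k\nabla h(p_k)$. Then $\omega_1=0$, and $f+\omega h$ vanishes with its gradient at all $K$ points. Every $(v',a)\in N_p(E^+)$ therefore satisfies
$$v'\in N_p(E),\qquad v'_z\cdot\nabla h(p_1)=0,\qquad \nabla^2f(p_1)v'_z+a\nabla h(p_1)=0.$$
Thus $v'$ determines $a$, and $v'=v$ is impossible. Hence $\kappa(E^+)\le\kappa(E)-1$. $\square$

### Proof of Lemma 4.4

Choose $\mathcal T\subseteq\mathcal S_{r+1}$ of size $K+1$. If product $r+1$ is regular, include the members that witness this. Let $e$ be the number of members of $\mathcal T$ with empty trace, and let $\mathcal T^+$ be the set of the other members.

Write $\omega=z_{r+1}$. The $e$ functions $\omega/(c_S+\omega)$ span a space with orders of vanishing $1,\dots,e$. The leading space of the functions $\omega/y_S$, $S\in\mathcal T$, is therefore
$$G=\operatorname{span}\{\omega,\dots,\omega^e\}+\operatorname{span}\{\omega/y_S|_{L_r}:S\in\mathcal T^+\}.$$
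By Lemma 4.1, it suffices to prove the strict decreases for $F_r+G$. Fix a generic configuration $p$ in $L_r$. For the bound on $\delta$, we take a nonzero relation $(\eta,\xi)$ of $F_r$. We then find coordinates $\omega_k$ at which (A) applies and the relation does not extend. Note that $\eta\ne0$ by (4.2), and that $\sum_k\eta_k=0$.

*Case 1: $e\ge3$.* Let $g(\omega)$ be the Chebyshev polynomial of degree $e$ minus its constant term. It belongs to $G$ and has $e-1$ simple critical points, whose critical values are not all equal.

Choose $\omega_1,\dots,\omega_K$ by using $e-2$ of the critical points once each and the last one $K-e+2$ times, in any order. Then $\partial_\omega G$ interpolates. Indeed, its polynomials separate the $e-1$ groups of points, and the $K-e+2$ independent functions $1$ and $1/y_S$, $S\in\mathcal T^+$, interpolate on the last group.

The vector $\alpha=(g(\omega_k))_k$ is nonconstant. Its permutations, together with the all-ones vector, span $\mathbb C^K$. So some order gives $\sum_k\eta_kg(\omega_k)\ne0$, and the relation does not extend.

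For the bound on $\kappa$, suppose $\delta(F_r)=0$ and $0\ne v\in N_p(F_r)$. For $\alpha\in\mathbb C^K$, let $f_\alpha\in F_r$ have values $\alpha$ and zero gradients at $p$. The linear map $\alpha\mapsto\nabla^2f_\alpha(p_1)v$ is well defined and vanishes on constant vectors. It is nonzero because $\kappa^\circ(F_r)=0$.

Choose the order so that this map is nonzero at $\alpha=(g(\omega_k))_k$. Then $g-f_\alpha\in Z_p(F_r+G)$. Its Hessian at the first point is block diagonal, with blocks $-\nabla^2f_\alpha(p_1)$ and $g''(\omega_1)\ne0$. Hence $N_p(F_r+G)$ embeds in a subspace of $N_p(F_r)$ that omits $v$.

*Case 2: $e\le1$, and $\mathcal T^+$ has two different traces.* Here $G=\omega H$, with $H=\operatorname{span}\{1/y_S:S\in\mathcal T\}$ on $L_r$. Lemma 4.3 with $s=0$ gives both bounds.

Regular products fall under Cases 1 and 2. In the remaining cases we need only the bound on $\delta$.

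*Case 3: $e\le1$, and all members of $\mathcal T^+$ have the same trace $A$.* Again $G=\omega H$. Now $H$ consists of all polynomials of degree at most $K$ in $z(A)$, divided by a fixed denominator. The element $h\in H$ that vanishes at the $K$ points has simple zeros there.

If $\xi_k\cdot\nabla h(p_k)=0$ for all $k$, then $\xi_k(A)=0$ for all $k$. Applying (3.1) to $H\subseteq F_r$ then gives $\eta=0$, a contradiction. As in Lemma 4.3, the function $\omega h$ excludes the relation for suitable $\omega_k$.

*Case 4: $e=2$.* Let $\mathcal T'$ be $\mathcal T$ with one member of empty trace removed, and let $H=\operatorname{span}\{1/y_S:S\in\mathcal T'\}$ on $L_r$. Then $\dim H=K$ and $G=\omega H+\mathbb C\omega^2$. Let $H^2$ be the span of the squares of the elements of $H$, which contains all products of two elements. We claim that
$$\delta(F_r+H^2)=0.\tag{A.2}$$

Suppose some product, say $1$, lies in all the traces of $\mathcal T^+$. On $L_1$, the space $F_r+H^2$ contains the constants, at least $K+1$ functions with distinct simple poles, and $K-1$ functions with distinct double poles. Its dimension there is at least $2K+1$. Applying Lemma 4.1 along $L_1\subset\dots\subset L_r$ gives (A.2).

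Otherwise $K\ge3$, and Lemma 4.2 applies to $\mathcal T'$. It gives $\delta(F_r|_\Gamma)=0$. The $K$-dimensional space $hH\subseteq H^2$ vanishes on $\Gamma$. Lemma 4.1, with $h$ as the last local coordinate, gives (A.2).

By (A.2), the given relation fails on $f^2$ for some $f\in H$. Set $\omega_k=f(p_k)$. Observation (A) applies because $H$ interpolates. At each of the $K$ points, the function $\omega^2-2\omega f\in G$ has zero $\omega$-derivative, and it has the same value and $z$-gradient as $-f^2$. So the relation does not extend. $\square$

## Appendix B: Proof of Theorem 5.1

If $K\ge n$, Theorem 2.1(a) applies. For $K\le n-1$, we show that $\delta(\mathcal F)=\kappa(\mathcal F)=0$ and apply Theorem 3.1.

It suffices to treat $n=K+1$. For larger $n$, setting $w_{K+2}=\dots=w_n=0$ gives this case. Each further product $j$ supplies $K+2$ independent functions $w_j/y_S$, from $S=\mathcal N$ and $S=\mathcal N\setminus\{i\}$ with $i\le K+1$. Lemma 4.1 then applies.

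Let $n=K+1$. Use the coordinates $u_j=w_j/y_{\mathcal N}$, and put $\varphi(u)=u/(1-u)$. The elements of $\mathcal F$ are
$$f=c+\sum_jc_ju_j+\sum_{i\ne j}C_{ij}\,\varphi(u_i)\,u_j.$$
Take $p_k=t_ke_k+s_ke_n$, where the $e_j$ are unit vectors and $t_k,s_k\notin\{0,1\}$. Write $q_k=1/(1-t_k)$, $a_k=C_{kn}$ and $b_k=C_{nk}$. For distinct $j,k\le K$,
$$\begin{aligned}
f(p_k)-t_k\,\partial_kf(p_k)&=c+c_ns_k-a_ks_k\varphi(t_k)^2,\\
\partial_nf(p_k)&=c_n+a_k\varphi(t_k)+b_kt_k\varphi'(s_k),\\
\partial_kf(p_k)&=c_k+a_ks_kq_k^2+b_k\varphi(s_k),\\
\partial_jf(p_k)&=c_j+a_js_k+b_j\varphi(s_k)+t_k(q_kC_{kj}+C_{jk}).
\end{aligned}$$
Given $c$, $c_n$ and arbitrary left sides, we can solve in turn for $a_k$, $b_k$ and $c_k$. We can then solve for each pair $(C_{kj},C_{jk})$, provided $q_jq_k\ne1$. Under this condition, $R_p(\mathcal F)=0$.

Now take $t_1=s_1=1/2$, so that $q_1=2$. For $2\le j\le K$, take $s_j=-1$ and $q_j=(1+\varepsilon)/2$, with $\varepsilon\ne0$ small. Let $f\in Z_p(\mathcal F)$ be the solution with $c=1$ and $c_n=0$. Then
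$$(a_1,b_1,c_1)=(2,-1,-3),\qquad (a_j,b_j,c_j)=(-4,8,3)+O(\varepsilon).$$
The equations for the pair $\{1,j\}$ are
$$2C_{1j}+C_{j1}=-18+O(\varepsilon),\qquad 2C_{1j}+(1+\varepsilon)C_{j1}=-9+O(\varepsilon).$$
Hence $C_{j1}=9/\varepsilon+O(1)$ and $C_{1j}=-9/(2\varepsilon)+O(1)$. All other coefficients stay bounded.

At $p_1$, for $2\le j\le K$, we obtain
$$\partial_1\partial_jf=4C_{1j}+C_{j1}=-\frac9\varepsilon+O(1),\qquad \partial_j^2f=C_{j1}+a_j=\frac9\varepsilon+O(1),\qquad \partial_n^2f=-8.$$
All other entries of the Hessian are bounded. Therefore
$$\lim_{\varepsilon\to0}\varepsilon^K\det\nabla^2f(p_1)=-8\cdot9^K\det\begin{pmatrix}0&-\mathbf 1^\top\\-\mathbf 1&I_{K-1}\end{pmatrix}=8\cdot9^K(K-1)\ne0.$$
So $N_p(\mathcal F)=0$ for small $\varepsilon\neq0$, and $\kappa(\mathcal F)=0$. $\square$
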